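\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf\large Second-Order Optimal Sequential Designs for Model Averaging\\ in Tangent Non-nested Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint choice of a sequential design and an estimate of a scalar target when the regression function belongs to one of several non-nested models. The errors are normal with known variance. The models have equal dimension and regular locally optimal designs, and they are tangent along a common hypersurface, on which their smooth positive prior densities are proportional. We prove that the smallest Bayes mean squared error attainable with $n$ observations is $A/n+(B+o(1))n^{-1-1/(2k)}$, where $k\ge2$ is the order of contact. The first term is the risk for a known model. The constant $B$ is an integral of the value of a sequential design problem in a Gaussian linear model. Smooth AIC-weights, multiplied by the prior probabilities of the models on the hypersurface, attain both terms. If the models disagree about the target at order $k$, then every model selection rule has a strictly larger second term, whatever design it uses, and fixed weights miss even the first term. The log-linear, Emax, exponential and quadratic dose-response models are tangent at the straight line. If their parameter range contains this line and the target is an $\mathrm{ED}_\alpha$ with $\alpha\neq1/2$, model uncertainty costs a number of observations of exact order $n^{3/4}$.
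\end{abstract}

\section{Introduction}\label{sec1}

When several regression models are plausible, a target such as an effective dose can be estimated in one selected model or by a weighted mean of the estimates from all models. Common weights are the uniform ones and the smooth AIC-weights of Buckland et al.\ (1997). Hjort and Claeskens (2003) give a large sample theory for submodels of one wide model. Peng and Yang (2022) and Cui and Yang (2026) study how much averaging can improve on selection in least squares regression. For the non-nested nonlinear models of dose finding, the evidence comes mainly from simulations, see Schorning et al.\ (2016).

The accuracy of all these methods depends on the design. Alhorn, Schorning and Dette (2019) construct optimal designs for averaging over nested models. Alhorn, Dette and Schorning (2019), whose paper is our starting point, treat non-nested models with fixed weights. They find numerically that averaging beats selection if the candidate models have a similar shape, and that this advantage can disappear otherwise. They pose the construction of optimal designs for data dependent weights as an open problem, and they suggest an adaptive approach.

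Adaptive designs under model uncertainty have been proposed by Biswas and Chaudhuri (2002) and May and Tommasi (2014) for nested models, and by Bornkamp et al.\ (2011) for dose finding. The closest theoretical result that we know is due to Ai et al.\ (2023). After $T$ stages their design has expected efficiency $1-O(\log T/T)$ in the true model, provided that at each stage the true model is selected more often than each rival by a fixed margin. For a single known model, Dette et al.\ (2013) expand the information of two-stage designs, and Li and Zhao (2024) prove first-order optimality of greedy designs. These results do not give the smallest possible mean squared error under model uncertainty. Moreover, no fixed margin exists if the models come arbitrarily close to each other.

In this paper we solve the design problem for data dependent weights, up to second order, for models that are \emph{tangent} to each other. This is our formalization of ``similar shape'', and it applies to the four model families of Alhorn, Dette and Schorning (2019). We assume normal errors with known variance, a smooth prior, regular locally optimal designs, and that one of the candidates is true. We minimize the Bayes mean squared error over all sequential designs and all estimates. The minimum exceeds the risk for a known model by $(B+o(1))n^{-1-1/(2k)}$, where $k$ is the order of contact. We identify $B$ and construct designs with which prior-adjusted smooth AIC-weights attain it. If the models disagree about the target at order $k$, then $B>0$, so that a logarithmic loss of observations is impossible. In this case we also obtain a strict ranking of the three standard methods, each used with its own best design: smooth AIC-weights are second-order optimal, selection is only first-order optimal, and fixed weights are neither.

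Several tools are borrowed. We use the van Trees inequality in the form of Gill and Levit (1995), keeping its remainder term. The reduction of adaptive experiments to Gaussian ones follows the ideas of Le Cam, see Hirano and Porter (2023) and Adusumilli (2025). That parameters near the boundary between two hypotheses can govern a sequential Bayes risk is familiar from Chernoff (1961) and Lai (1987). Tangent models are a special case of the overlapping models of Vuong (1989).

Section \ref{sec2} introduces the setting, and Section \ref{sec3} contains the main results. Dose-response models are treated in Section \ref{sec4}, and Section \ref{sec5} describes what remains open. The assumptions and all proofs are collected in Section \ref{sec6}.

\section{Model averaging in sequential experiments}\label{sec2}

\subsection{Basic terminology}

Let $\mathcal X$ be a compact design space. We observe
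\begin{equation}\label{model}
Y_i=\eta_S(x_i,\theta)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the model index $S\in\{1,\dots,r\}$ and the parameter $\theta\in\Theta\subset\R^d$ are unknown. The errors are independent and centred normal with a known variance, which we scale to $1$. In a \emph{sequential design}, $x_i\in\mathcal X$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of an independent random seed. The empirical measure of $x_1,\dots,x_n$ is denoted by $\xi_n$. The target is $\mu_S(\theta)\in\R$.

The prior has densities $\pi_s$ on $\Theta$ with $\sum_s\int\pi_s=1$. The risk of a design and an estimate $\hat\mu$ is
\[
R_n=\sum_{s=1}^r\int_\Theta\E_{s,\theta}\big(\hat\mu-\mu_s(\theta)\big)^2\,\pi_s(\theta)\,d\theta .
\]
We write $R_n^*$ for its infimum over all sequential designs and all estimates.

Put $f_s=\nabla_\theta\eta_s$ and $M_s(\xi,\theta)=\int f_sf_s^\top d\xi$. The locally optimal design $\xi^*_{s,\theta}$ minimizes the asymptotic variance $\nabla\mu_s^\top M_s^{-1}(\xi,\theta)\nabla\mu_s$. We denote the minimum by $V_s(\theta)$ and put
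\[
A=\sum_{s=1}^r\int_\Theta V_s(\theta)\pi_s(\theta)\,d\theta .
\]

Let $\hat\theta_s\in\Theta$ be a least squares estimate in model $s$, let $\RSS_s$ be its residual sum of squares, and put $\hat\mu_s=\mu_s(\hat\theta_s)$. A model averaging estimate has the form $\sum_sw_s\hat\mu_s$ with nonnegative weights that sum to one. \emph{Fixed weights} do not depend on the data. A \emph{selection rule} is any data dependent choice of weights in $\{0,1\}$. Finally, for positive numbers $p_1,\dots,p_r$ we consider
\begin{equation}\label{aic}
w_s=\frac{p_s\exp(-\RSS_s/2)}{\sum_tp_t\exp(-\RSS_t/2)} .
\end{equation}
For $p_1=\dots=p_r$ these are the usual smooth AIC-weights, because all models have the same dimension.

\subsection{Models of similar shape}

We write $\theta=(\omega,\vartheta)$ with a scalar $\vartheta$. The parameter space $\Theta=Q\times I$ is a compact box with $\min I\le0<\max I$. The models are \emph{tangent of order} $k\ge2$ if
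\begin{equation}\label{contact}
\begin{aligned}
\eta_s(x,\theta)-\eta_1(x,\theta)&=\vartheta^kg_s(x,\omega)+O(|\vartheta|^{k+1}),\\
\mu_s(\theta)-\mu_1(\theta)&=\vartheta^km_s(\omega)+O(|\vartheta|^{k+1}),
\end{aligned}
\end{equation}
and if there are a finite set $G\subset\mathcal X$ and a constant $c>0$ such that
\begin{equation}\label{sep}
\max_{x\in G}|\eta_s(x,\theta)-\eta_t(x,\theta')|\ge c|\vartheta|^k\qquad(s\neq t,\ \theta,\theta'\in\Theta).
\end{equation}
Thus the models are non-nested, and they share exactly the curves with $\vartheta=0$. We assume that
\begin{equation}\label{prior}
\pi_s(\omega,0)=p_s\,\pi_0(\omega),\qquad p_s>0,\quad\textstyle\sum_sp_s=1 .
\end{equation}
This holds, for example, if $\omega$ is a priori independent of $(S,\vartheta)$. From now on the weights \eqref{aic} are formed with these numbers $p_s$.

\section{Asymptotic properties and optimal design}\label{sec3}

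\subsection{A local design problem for non-nested models}

The relevant scale is
\[
h_n=n^{-1/(2k)},\qquad\vartheta=h_nu,\qquad u\in\mathbb U,
\]
where $\mathbb U=\R$ if $\min I<0$ and $\mathbb U=[0,\infty)$ otherwise. On this scale the models differ by $O(n^{-1/2})$, so that $S$ cannot be estimated consistently. However, $(\omega,u)$ can, because $h_n$ is much larger than $n^{-1/2}$. This leads to a linear problem in which $(\omega,u)$ is known.

Fix $(\omega,u)$. At $\theta=(\omega,0)$ the quantities $f_s$, $\nabla\mu_s$, $M_s$, $\xi^*_{s,\theta}$ and $V_s$ do not depend on $s$. We denote them by $f$, $\ell$, $M$, $\xi^*$ and $V=V(\omega)$. Put $M_*=M(\xi^*)$ and $b_s=M_*^{-1}\int fg_s\,d\xi^*$. For a finite measure $\xi$ with nonsingular $M(\xi)$ let
\[
\beta_s(\xi)=m_s-\ell^\top M^{-1}(\xi)\int fg_s\,d\xi,\qquad\beta_s^*(\omega)=\beta_s(\xi^*).
\]
If model $s$ is true, the bias of $\hat\mu_t$ is approximately $\vartheta^k(\beta_t(\xi_n)-\beta_s(\xi_n))$.

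The \emph{local problem} has an auxiliary prior precision $a>0$. Draw $S$ with probabilities $p_s$, and then draw $z\sim\mathcal N\big(-u^kb_S,(aM_*)^{-1}\big)$. A \emph{local design} $\mathcal D$ consists of an integer $N$ and a sequential design for the observations
\begin{equation}\label{local}
Z_i=N^{-1/2}\big(f(x_i)^\top z+u^kg_S(x_i)\big)+\varepsilon_i,\qquad i=1,\dots,N .
\end{equation}
The target is $\nu=\ell^\top z+u^km_S$. Put $\bar\xi=\xi_N+a\xi^*$. Given the data and $S=s$, the target is normal with variance $\ell^\top M^{-1}(\bar\xi)\ell$ and mean
\[
\bar\nu_s=\ell^\top M^{-1}(\bar\xi)\,N^{-1/2}\sum_if(x_i)Z_i+u^k\beta_s(\bar\xi).
\]
If $q=(q_1,\dots,q_r)$ is the posterior distribution of $S$, the posterior variance of $\nu$ is therefore
\begin{equation}\label{Phi}
\Phi(\bar\xi,q)=\ell^\top M^{-1}(\bar\xi)\ell+u^{2k}\Var_{S\sim q}\beta_S(\bar\xi).
\end{equation}
This is the design criterion for data dependent weights. The squared bias in the criterion of Alhorn, Dette and Schorning (2019) is replaced by the posterior variance of the bias, and the design acts on it through both $\bar\xi$ and $q$. We define
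\[
\rho_{\mathcal D}(\omega,u)=\E\,\Phi(\bar\xi,q),\qquad W_a=\inf_{\mathcal D}\rho_{\mathcal D},\qquad W=\lim_{a\downarrow0}W_a .
\]
For fixed $N$ the minimization is a dynamic program with $N$ steps.

\begin{proposition}\label{prop}
Under Assumptions (A1)--(A4) in Section \ref{sec6}, $W_a$ increases as $a\downarrow0$, and the following statements hold.
\begin{itemize}
\item[(a)] For every design $\xi$ with nonsingular information matrix,
\[
V\le W\le\ell^\top M^{-1}(\xi)\ell+u^{2k}\Var_{S\sim p}\beta_S(\xi).
\]
\item[(b)] For $u\ne0$ we have $W(\omega,u)>V(\omega)$ if and only if $\beta^*_1(\omega),\dots,\beta^*_r(\omega)$ are not all equal.
\item[(c)] As $u\to0$, we have $W(\omega,u)=V(\omega)+u^{2k}\big(\Var_{S\sim p}\beta^*_S(\omega)+o(1)\big)$.
\end{itemize}
\end{proposition}

\subsection{Optimal sequential designs for model averaging}\label{sec32}

\begin{theorem}\label{main}
If Assumptions (A1)--(A4) hold, then
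\[
B=\int_Q\int_{\mathbb U}\big(W(\omega,u)-V(\omega)\big)\,du\;\pi_0(\omega)\,d\omega
\]
is finite, and
\begin{equation}\label{expansion}
R_n^*=\frac An+\frac{B+o(1)}{n^{1+1/(2k)}} .
\end{equation}
There are sequential designs for which the model averaging estimate with the weights \eqref{aic} has the risk \eqref{expansion}. Moreover, $B>0$ if and only if $\beta_1^*(\omega),\dots,\beta^*_r(\omega)$ are not all equal for some $\omega\in Q$.
\end{theorem}

For $r=1$ we have $B=0$. An experimenter who is told $S$ therefore has minimal risk $A/n+o(n^{-1-1/(2k)})$, and the second term in \eqref{expansion} is entirely due to model uncertainty. It corresponds to $(B/A+o(1))\,n^{1-1/(2k)}$ lost observations in the sense of Hodges and Lehmann (1970).

The designs are built as follows. We enlarge $G$ so that it contains the support of one locally optimal design. Fix $U\ge(2|G|)^{1/2}$, $a>0$ and local designs $\mathcal D_1,\dots,\mathcal D_J$.

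\begin{itemize}
\item[1.] Take $n_1=\lceil n^{2/3}\rceil$ observations at each $x\in G$, with means $\bar Y_x$. Let $(\tilde s,\tilde\theta)$ minimize $\max_{x\in G}|\bar Y_x-\eta_s(x,\theta)|$. Write $\tilde\theta=(\tilde\omega,h_n\tilde u)$.
\item[2a.] If $|\tilde u|>U$, take $n_2=\lceil n/\tilde u^2\rceil$ further observations at each $x\in G$, and allocate the rest according to $\xi^*_{\tilde s,\tilde\theta}$.
\item[2b.] If $|\tilde u|\le U$, put $n'=(n-|G|n_1)/(1+a)$. Take $an'$ observations according to $\xi^*_{1,\tilde\theta}$, and let $\theta^\circ$ be the least squares estimate in model $1$ from these observations alone. Choose the index $j$ that minimizes $\rho_{\mathcal D_j}(\tilde\omega,(1+a)^{-1/(2k)}\tilde u)$ and run $\mathcal D_j$. Whenever it asks for an observation at $x_i$, take a batch of $n'/N$ observations there, with mean $\bar Y_i$, and report
\[
Z_i=\sqrt{n'/N}\,\big(\bar Y_i-\eta_1(x_i,\theta^\circ)\big).
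\]
\end{itemize}
Fractional sample sizes are rounded down, and the few remaining observations are taken at a point of $G$. Suitable fixed choices of $U$, $a$ and the $\mathcal D_j$ bring the second-order constant within any given tolerance of $B$. For a given tolerance the number of stages is thus bounded in $n$.

\subsection{Model averaging versus model selection}

Let $R_n^{\rm sel}$ be the infimum of the risk over all sequential designs and all selection rules. Let $R_n^{\rm fix}$ be the infimum over all sequential designs and all fixed weights.

\begin{theorem}\label{compare}
Suppose that Assumptions (A1)--(A4) hold, that $r\ge2$, and that $\beta^*_1(\omega),\dots,\beta^*_r(\omega)$ are pairwise distinct for some $\omega\in Q$. Then
\begin{equation}\label{sel}
0<B<\liminf_{n\to\infty}n^{1+1/(2k)}\Big(R_n^{\rm sel}-\frac An\Big)\le\limsup_{n\to\infty}n^{1+1/(2k)}\Big(R_n^{\rm sel}-\frac An\Big)<\infty,
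\end{equation}
and
\begin{equation}\label{fix}
\liminf_{n\to\infty}nR_n^{\rm fix}>A .
\end{equation}
\end{theorem}

These results give an asymptotic counterpart of the numerical findings of Alhorn, Dette and Schorning (2019). If $|u|$ is small, the competing curves are very similar. By Proposition \ref{prop}(c), the design $\xi^*$ with the fixed weights $p_s$ is then optimal to leading order. If $|u|$ is large, the curves are clearly different. Inequality \eqref{outer} below shows that Step 2a then contributes at most $O(1/U)$ to the second-order constant, for AIC selection as well as for the weights \eqref{aic}. The advantage of averaging comes from curves that lie within $O(n^{-1/2})$ of a rival model.

\section{Dose-response models}\label{sec4}

We scale the dose range to $\mathcal X=[0,1]$ and consider
\[
\eta_s(x,\theta)=\omega_1+\omega_2H_s(x,\vartheta),\qquad H_s(0,\vartheta)=0,\quad H_s(1,\vartheta)=1 .
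\]
Here $\omega_1$ is the placebo response, and $\omega_2>0$ is the effect of the highest dose in units of the error standard deviation. The shapes are listed in Table \ref{tab}. For $\kappa=0$ they are defined by continuity as the straight line. We parametrize every shape by its value at the middle dose, $H_s(1/2,\vartheta)=1/2+\vartheta/4$. The target is the $\mathrm{ED}_\alpha$, that is, the solution of $H_s(x,\vartheta)=\alpha$ in $(0,1)$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|c|}
\hline
Model&Shape $H_s$&Range&$\gamma_s$\\\hline
Log-linear&$\log(1+\kappa x)/\log(1+\kappa)$&$\kappa>-1$&$4/3$\\
Emax&$(1+\kappa)x/(1+\kappa x)$&$\kappa>-1$&$1$\\
Exponential&$(1-e^{-\kappa x})/(1-e^{-\kappa})$&$\kappa\in\R$&$2/3$\\
Quadratic&$x+\kappa x(1-x)$&$|\kappa|<2$&$0$\\\hline
\end{tabular}
\caption{\it Four dose-response models and their coefficients in \eqref{shape}.}\label{tab}
\end{table}

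As $\vartheta\to0$,
\begin{equation}\label{shape}
H_s(x,\vartheta)=x+\vartheta\,x(1-x)+\gamma_s\vartheta^2\,x(1-x)(\tfrac12-x)+O(|\vartheta|^3).
\end{equation}
This expansion is not special to these models. It holds for every smooth shape $F(\kappa x)/F(\kappa)$ with $F(0)=0$ and $F'(0)F''(0)\ne0$, with $\gamma=2F'(0)F'''(0)/(3F''(0)^2)$. Hence all such models agree to first order at the straight line.

\begin{theorem}\label{dose}
Take at least two of the models in Table \ref{tab}. Let $Q\subset\R\times(0,\infty)$ and $I\subset(-2,2)$ with $\min I\le0<\max I$, and let the prior satisfy (A4). If the target is the $\mathrm{ED}_\alpha$ with $\alpha\in(0,1)\setminus\{1/2\}$, then Theorems \ref{main} and \ref{compare} apply with $k=2$. In particular,
\[
R_n^*=\frac An+\frac{B+o(1)}{n^{5/4}},\qquad B=B_0\int_Q\omega_2^{-5/2}\pi_0(\omega)\,d\omega,
\]
where $B_0\in(0,\infty)$ depends only on $\alpha$ and the pairs $(p_s,\gamma_s)$. For two models, $B_0$ equals $|\gamma_1-\gamma_2|^{-1/2}$ times a factor that depends only on $\alpha$ and $p_1$.
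\end{theorem}

The case $\min I=0$ covers the usual concave ranges of the log-linear, Emax and quadratic models, closed by the straight line. The theorem shows that similar models are more costly than different ones. For the same $\pi_0$ and $p_1$, uncertainty between the log-linear and the Emax model gives exactly twice the constant $B$ of uncertainty between the log-linear and the quadratic model.

The local problem is a cubic regression whose leading coefficient takes one of $r$ known values. The design $\xi^*=\{0,\frac12,1;\ \frac14,\frac12,\frac14\}$ has the smallest variance, $V=64\alpha^2(1-\alpha)^2/\omega_2^2$, but it gives no information about $S$. The design $\{0,\alpha,1;\ \frac{1-\alpha}2,\frac12,\frac\alpha2\}$ makes all $\beta_s$ vanish, at the larger variance $4/\omega_2^2$. Hence $W/V\le(4\alpha(1-\alpha))^{-2}$, which is about $1.09$ for $\alpha=0.4$ and $7.7$ for $\alpha=0.9$. A third option is to learn $S$ from a fourth dose. The value $W$ is the best sequential compromise between averaging, moving the dose and discriminating.

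\section{Conclusions}\label{sec5}

For tangent non-nested models satisfying (A1)--(A4), we have reduced the joint optimization of a sequential design and an estimate, up to second order, to the Gaussian design problem with criterion \eqref{Phi}. Nothing is gained at this order by going beyond prior-adjusted smooth AIC-weights. If the models disagree about the target at the order of contact, no design can compensate for the use of a selection rule or of fixed weights.

We have no closed form for $B$, and the proof of \eqref{sel} gives no useful numerical value for the gap between selection and averaging. The results are asymptotic and make no claim about small trials. In contrast to Alhorn, Dette and Schorning (2019), we assume that one candidate is true. Unknown variances, models of different dimension and models that cross transversally ($k=1$) are not covered.

\section{Technical assumptions and proofs}\label{sec6}

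\paragraph{6.1 Assumptions.}
The design space is a compact subset of a Euclidean space. The box $\Theta$ has nonempty interior and lies in the interior of a compact box $\Theta'$. The functions $\eta_s$ and $\mu_s$ are infinitely differentiable on neighbourhoods of $\mathcal X\times\Theta'$ and $\Theta'$.
\begin{itemize}
\item[(A1)] For every $s$ and $\theta\in\Theta'$ there is a design $\xi^*_{s,\theta}$ with exactly $d$ support points and a nonsingular information matrix. Its points and weights are smooth in $\theta$. With $v=M_s^{-1}(\xi^*_{s,\theta},\theta)\nabla\mu_s(\theta)$, we have $V_s(\theta)=v^\top\nabla\mu_s(\theta)>0$, and
\[
\Delta(x)=V_s(\theta)-\big(v^\top f_s(x,\theta)\big)^2
\]
is zero on the support and positive elsewhere in $\mathcal X$.
\item[(A2)] For all $s,t$ and $\theta\in\Theta'$, the vector of the values of $\eta_t(\cdot,\theta')$ on the support of $\xi^*_{s,\theta}$ is an injective function of $\theta'\in\Theta'$ with nonsingular derivative.
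\item[(A3)] Conditions \eqref{contact} and \eqref{sep} hold for an integer $k\ge2$.
\item[(A4)] Each $\pi_s$ is positive and continuously differentiable on $\Theta$, and \eqref{prior} holds.
\end{itemize}
Assumption (A1) is the strict form of the equivalence theorem for $c$-optimality (Pukelsheim, 2006). Assumption (A2) says that every model can be fitted under every locally optimal design.

\paragraph{6.2 Auxiliary results.}
The letters $c$ and $C$ denote positive constants that may change from line to line. The distance between designs is the Wasserstein distance.

For a design $\xi$ put $e=\nabla\mu_s-M_s(\xi,\theta)v$. If $M_s=M_s(\xi,\theta)$ is nonsingular, then
\begin{equation}\label{elf}
\nabla\mu_s^\top M_s^{-1}\nabla\mu_s=V_s+\int\Delta\,d\xi+e^\top M_s^{-1}e .
\end{equation}
If $\int\Delta\,d\xi=0$, then $\xi$ is carried by the support of $\xi^*_{s,\theta}$. There the $d$ vectors $(v^\top f_s)f_s$ are linearly independent, so that $e=0$ determines the weights. By compactness, uniformly in $\theta$,
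\begin{equation}\label{close}
\int\Delta\,d\xi+|e|^2\to0\quad\text{implies}\quad\operatorname{dist}(\xi,\xi^*_{s,\theta})\to0 .
\end{equation}
In particular the optimal design is unique, and hence the same for all models at $\vartheta=0$.

Call $\xi$ \emph{$\lambda$-regular} if $\int(\eta_t(x,\theta')-\eta_t(x,\theta''))^2d\xi(x)\ge\lambda|\theta'-\theta''|^2$ for all $t$ and all $\theta',\theta''\in\Theta$. The eigenvalues of all matrices $M_t(\xi,\theta')$ are then at least $\lambda$. By (A2) and compactness, all locally optimal designs are $2\lambda_0$-regular for some $\lambda_0>0$. The difference quotients of $\eta_t$ in $\theta$ are bounded and equicontinuous in $x$. Hence all designs sufficiently close to a locally optimal one are $\lambda_0$-regular.

We write $O_*(a_n)$ for a random variable which, after division by $a_n$, has moments of every order bounded uniformly in $n$, $s$ and $\theta$. For any sequential design,
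\[
\Gamma_n=\max_t\sup_{\theta'\in\Theta}\Big(\Big|\frac1n\sum_i\varepsilon_i\nabla\eta_t(x_i,\theta')\Big|+\Big|\frac1n\sum_i\varepsilon_i\nabla^2\eta_t(x_i,\theta')\Big|\Big)=O_*(n^{-1/2}).
\]
Indeed, Sobolev's inequality bounds the supremum by integrals over $\theta'$ of powers of these sums and their derivatives. For fixed $\theta'$ the sums are martingales, and Burkholder's inequality applies.

Let $\Theta_n$ be the set of points of $\Theta$ at distance at least $n^{-1/3}$ from the boundary. Note that $n^{-1/3}=o(h_n)$.

\begin{lemma}\label{ls}
Let $(s,\theta)$ be true and put $\zeta=\Gamma_n+|\vartheta|^k\ind\{t\ne s\}$. On the event that $\xi_n$ is $\lambda$-regular, the following holds with constants depending on $\lambda$.
\begin{itemize}
\item[(a)] $|\hat\theta_t-\theta|\le C\zeta$ and $|\hat\mu_t-\mu_s(\theta)|\le C\zeta$.
\item[(b)] If $\hat\theta_t$ is an interior point of $\Theta$, then
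\begin{align}
\hat\theta_t-\theta&=M_t^{-1}(\xi_n,\theta)\,\frac1n\sum_if_t(x_i,\theta)\big(Y_i-\eta_t(x_i,\theta)\big)+O(\zeta^2),\label{lin}\\
\hat\mu_t-\mu_s(\theta)&=\vartheta^k\big(\beta_t(\xi_n)-\beta_s(\xi_n)\big)+O(|\vartheta|^{k+1}+\Gamma_n).\label{bias}
\end{align}
\item[(c)] For $\theta\in\Theta_n$ we have $\hat\mu_s-\mu_s(\theta)=L_n+O_*(1/n)$, where
\[
L_n=\nabla\mu_s(\theta)^\top M_s^{-1}(\xi_n,\theta)\,\frac1n\sum_if_s(x_i,\theta)\varepsilon_i .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $r_i=Y_i-\eta_t(x_i,\theta)$ and $d_i=\eta_t(x_i,\hat\theta_t)-\eta_t(x_i,\theta)$. By \eqref{contact}, the averages of $r_i\nabla\eta_t(x_i,\theta')$ and $r_i\nabla^2\eta_t(x_i,\theta')$ are $O(\zeta)$, uniformly in $\theta'$. The definition of $\hat\theta_t$ gives
\[
\lambda|\hat\theta_t-\theta|^2\le\frac1n\sum_id_i^2\le\frac2n\sum_ir_id_i\le C\zeta|\hat\theta_t-\theta|,
\]
which proves (a). Expanding the normal equations $\sum_i(r_i-d_i)f_t(x_i,\hat\theta_t)=0$ at $\theta$ gives \eqref{lin}. For \eqref{bias} we may assume that $\Gamma_n\le1$, since the other terms are bounded. We then insert \eqref{contact} into \eqref{lin} and use that $f_t$, $M_t$ and $\nabla\mu_t$ differ from $f$, $M$ and $\ell$ by $O(|\vartheta|)$. Part (c) follows from \eqref{lin} if $\hat\theta_s$ is interior. Otherwise $\Gamma_n\ge cn^{-1/3}$, and both $\hat\mu_s-\mu_s(\theta)$ and $L_n$ are bounded by $C\Gamma_n\le Cn\Gamma_n^4=O_*(1/n)$.
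\end{proof}

For an estimate $\hat\mu$ and a function $\varphi\ge0$ on $\Theta$ put
\[
\mathcal E_s(\varphi)=\int\Big(n\E_{s,\theta}(\hat\mu-\mu_s(\theta))^2-V_s(\theta)\Big)\varphi(\theta)\,d\theta,\qquad
\mathcal I(\varphi)=\int_{\{\varphi>0\}}\Big(\varphi+\frac{|\nabla\varphi|^2}{\varphi}\Big).
\]

\begin{lemma}\label{vt}
Let $\varphi\ge0$ be continuously differentiable with support in the interior of $\Theta$. For every sequential design and every estimate the following holds.
\begin{itemize}
\item[(a)] $\mathcal E_s(\varphi)\ge-C\,\mathcal I(\varphi)/n$.
\item[(b)] For each $\epsilon>0$ there is a $\delta>0$, depending only on $\epsilon$ and the models, with the following property. If $\int\varphi=1$, $\mathcal E_s(\varphi)\le\delta$ and $\mathcal I(\varphi)\le\delta n$, then $\PP(\operatorname{dist}(\xi_n,\xi^*_{s,\theta})>\epsilon)\le\epsilon$ when $\theta\sim\varphi$ and model $s$ is true.
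\end{itemize}
\end{lemma}

\begin{proof}
We omit $s$ and assume that $\int\varphi=1$ and that the risk is finite. Let $L(\theta)$ be the likelihood. For a vector field $y(\theta)$, which may depend on the data, put $T[y]=\dv(y\varphi L)/(\varphi L)$. Integration by parts in $\theta$ for fixed data gives
\begin{equation}\label{ibp}
\E\big(D\,T[y]\big)=-\E\big(y^\top\nabla_\theta D\big)
\end{equation}
for the functions $D$ of $\theta$ and the data used below. Let
\[
T=\frac{T[v]}n=T_0+\frac{\dv(v\varphi)}{n\varphi},\qquad T_0=\frac1n\sum_iv^\top f(x_i,\theta)\varepsilon_i .
\]
By \eqref{ibp}, $n\E((\hat\mu-\mu)T)=\E V$. Given $\theta$, the variable $T_0$ is a sum of martingale differences, so that $n\E T^2=\E V-\E\int\Delta\,d\xi_n+O(\mathcal I(\varphi)/n)$. Expanding $(\hat\mu-\mu-T)^2$ yields
\[
\mathcal E(\varphi)=\E\int\Delta\,d\xi_n+n\E(\hat\mu-\mu-T)^2+O(\mathcal I(\varphi)/n).
\]
This proves (a).

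In (b) let $\delta\le1$, and note that $n\ge1/\delta$. The last identity gives $\E\int\Delta\,d\xi_n\le C\delta$ and $n\E D^2\le C\delta$ for $D=\hat\mu-\mu-T_0$. Put $e=\nabla\mu-M(\xi_n,\theta)v$. Since $\varepsilon_i=Y_i-\eta(x_i,\theta)$,
\[
\nabla_\theta D=-e-\frac1n\sum_i\varepsilon_i\nabla_\theta\big(v^\top f(x_i,\theta)\big).
\]
The last term has $L^2$-norm $O(n^{-1/2})$. The field $e$ and its derivatives are bounded, so that $\E T[e]^2\le Cn$. Now \eqref{ibp} with $y=e$ gives $\E|e|^2\le C\sqrt\delta$. The assertion follows from \eqref{close} and Markov's inequality.
\end{proof}

\paragraph{6.3 Proof of Proposition \ref{prop}.}
If $a'<a$, the vector $z$ for $a'$ is the vector for $a$ plus an independent normal vector. Revealing this summand turns the problem for $a'$ into the problem for $a$. Hence $W_{a'}\ge W_a$.

By \eqref{elf} the first term of \eqref{Phi} is at least $V/(1+a)$, which gives $W\ge V$. For a non-adaptive design, $\E\Var_q\beta_S\le\Var_p\beta_S$. Approximating $\xi$ by designs with $N$ observations and letting $a\to0$ proves (a). Taking $\xi=\xi^*$ gives the ``only if'' part of (b) and the upper bound in (c).

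Let $P_s$ be the law of the data given $S=s$. The law of $z+u^kb_S$ does not depend on $S$. Conditioning on this vector shows that $\KL(P_s,P_t)\le Cu^{2k}$, uniformly in $a$ and in the design. By Lemma 2.6 of Tsybakov (2009), $\int\min(dP_s,dP_t)\ge\frac12e^{-\KL(P_s,P_t)}$. Therefore
\begin{equation}\label{overlap}
\E\min(q_s,q_t)\ge\tfrac12\min(p_s,p_t)\,e^{-Cu^{2k}} .
\end{equation}

Suppose that $W=V$ and $u\neq0$. Then there is a sequence of local designs with $a\to0$ and $\E\Phi\to V$. The first term of $\Phi$ tends to $V$ in probability, and the second tends to $0$. By \eqref{elf} and \eqref{close}, $\bar\xi/(1+a)\to\xi^*$ and thus $\beta_s(\bar\xi)\to\beta_s^*$ in probability. Since $\Var_q\beta_S\ge q_sq_t(\beta_s-\beta_t)^2$, inequality \eqref{overlap} forces $\beta_s^*=\beta_t^*$. This proves (b).

For (c) let $u\to0$ and $a=u^{4k}$, and choose local designs with $\E\Phi\le W+a$. As before $\beta_s(\bar\xi)\to\beta^*_s$ in probability. Moreover $q\to p$ in probability, because the divergences tend to $0$. Fatou's lemma gives $W+a\ge V/(1+a)+u^{2k}(\Var_p\beta_S^*-o(1))$. \qed

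\paragraph{6.4 Proof of Theorem \ref{main}: the lower bound.}
Choose a smooth function $0\le\psi_n\le1$ that vanishes outside $\Theta_n$, equals $1$ at the points of $\Theta$ at distance at least $2n^{-1/3}$ from the boundary, and satisfies $|\nabla\psi_n|\le Cn^{1/3}$. Put $\pi_{s,n}=\pi_s\psi_n^2$ and $\mathcal E^{(n)}=\sum_s\mathcal E_s(\pi_{s,n})$. Then
\begin{equation}\label{cut}
\mathcal I(\pi_{s,n})=O(n^{1/3}),\qquad nR_n-A\ge\mathcal E^{(n)}-O(n^{-1/3}).
\end{equation}
It suffices to show that, for every sequence of designs and estimates,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\mathcal E^{(n)}/h_n\ge B .
\end{equation}

Fix $U>0$ and a smooth function $0\le\psi\le1$ with $\psi=0$ on $[-U,U]$ and $\psi=1$ outside $[-U-1,U+1]$. We split $\pi_{s,n}$ into the parts with factors $\psi^2(\vartheta/h_n)$ and $1-\psi^2(\vartheta/h_n)$. The first part has $\mathcal I=O(n^{1/3})$. By Lemma \ref{vt}(a), its contribution to $\mathcal E^{(n)}$ is at least $-O(n^{-2/3})=-o(h_n)$.

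Write the second part in the coordinates $(s,\omega,u)$ and divide it by $h_n$. It then converges in total variation to the finite measure $\Lambda$ with density $p_s\pi_0(\omega)(1-\psi^2(u))$ on $\{1,\dots,r\}\times Q\times\mathbb U$. On its support $V_s(\theta)\to V(\omega)$ uniformly. We replace the loss $n(\hat\mu-\mu)^2$ by its minimum with a constant $K$. Changes of size $o(1)$ in total variation then alter the risk by $o(1)$.

Fix $a>0$. Draw $(S,\omega,u)$ according to $\Lambda$ and an independent standard normal vector $z_0$, and put
\[
\theta_0=(\omega,h_nu),\qquad z=-u^kb_S+(aM_*)^{-1/2}z_0,\qquad\theta=\theta_0+z/\sqrt n .
\]
For fixed $S$ and $z_0$, the map $\theta_0\mapsto\theta$, written in the coordinates $(\omega,u)$, converges to the identity together with its derivative, uniformly on compact sets. This holds because $n^{-1/2}=o(h_n)$. Hence the law of $(S,\theta)$ in these coordinates converges to $\Lambda$ in total variation, and we may use it as the prior. The part with $\theta\notin\Theta$ has mass $o(1)$ and is discarded.

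By \eqref{contact}, uniformly in $x$ and in bounded $u$ and $z$,
\begin{equation}\label{taylor}
\begin{aligned}
\sqrt n\big(\eta_S(x,\theta)-\eta_1(x,\theta_0)\big)&=f(x)^\top z+u^kg_S(x)+o(1),\\
\sqrt n\big(\mu_S(\theta)-\mu_1(\theta_0)\big)&=\nu+o(1).
\end{aligned}
\end{equation}
For fixed $(\omega,u)$, the given design is a sequential design based on $Z_i=Y_i-\eta_1(x_i,\theta_0)$. By \eqref{taylor}, the divergence between the law of these variables and their law in \eqref{local} with $N=n$ tends to $0$, uniformly over designs and bounded $z$. Up to $o(1)$, the truncated risk is therefore the $\Lambda$-integral of the truncated risk of the estimate $\sqrt n(\hat\mu-\mu_1(\theta_0))$ in the local problem.

It remains to remove the truncation. Since $M(\bar\xi)\ge aM_*$, the fourth central moment of the posterior of $\nu$ is bounded by a constant depending only on $a$ and $U$. If an estimate is within $K^{1/8}$ of the posterior mean, truncation lowers its posterior loss by at most $CK^{-1/2}$. If it is further away and $K$ is large, its truncated posterior loss is at least $K^{1/4}/8$, which exceeds the posterior variance. So the truncated local risk is at least $W_a-CK^{-1/2}$. Letting $n\to\infty$ and then $K\to\infty$, we obtain
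\[
\liminf_{n\to\infty}\mathcal E^{(n)}/h_n\ge\int(W_a-V)\,d\Lambda .
\]
Monotone convergence as $a\downarrow0$, the inequality $W\ge V$ and the limit $U\to\infty$ give \eqref{lower}.

\paragraph{6.5 Proof of Theorem \ref{main}: the upper bound.}
We use the design of Section \ref{sec32} with the weights \eqref{aic}. Let $(s,\theta)$ be true, with $\theta=(\omega,h_nu)$.

\emph{The first stage.} Since $G$ contains the support of a locally optimal design, \eqref{contact} and (A2) show that the left side of \eqref{sep} is at least $c|\theta-\theta'|-C|\vartheta|^k\ind\{s\ne t\}$ for all $s,t$. Together with \eqref{sep} this yields
\begin{equation}\label{pilot}
|\tilde\theta-\theta|+|\vartheta|^k\ind\{\tilde s\ne s\}=O_*(n^{-1/3}),\qquad\tilde u-u=O_*(n^{-1/12}).
\end{equation}
In particular, $(1+|\tilde u|)/(1+|u|)$ and its reciprocal are $O_*(1)$.

\emph{Step 2a.} Let $F$ be the event $|\tilde u|>U$. In this part all statements refer to $F$, and the constants do not depend on $U$ or $a$. At least $n/3$ observations follow a locally optimal design, so that Lemma \ref{ls} applies.

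For $t\ne s$ put $\Sigma_t=\sum_i(\eta_t(x_i,\hat\theta_t)-\eta_s(x_i,\theta))^2$. By \eqref{sep}, $\Sigma_t\ge cn_2\vartheta^{2k}\ge cu^{2k}/\tilde u^2$. As $k\ge2$, it follows that
\[
(1+\Sigma_t)^{-1}=(1+|u|)^{-2}O_*(1).
\]
Group the observations by stage and design point. The number of groups is bounded, and the standardized error sum of each group is standard normal, given the earlier stage. The Euclidean norm $\chi$ of these sums is therefore $O_*(1)$. Since $\RSS_s\le\sum\varepsilon_i^2$, we have $\RSS_t-\RSS_s\ge\Sigma_t-2\chi\Sigma_t^{1/2}$. Distinguishing the cases $\Sigma_t\ge16\chi^2$ and $\Sigma_t<16\chi^2$, we obtain
\begin{equation}\label{weight}
w_t\le C\min\big(1,e^{-(\RSS_t-\RSS_s)/2}\big)\le C\Big(\frac{1+\chi^2}{1+\Sigma_t}\Big)^{k}=(1+|u|)^{-2k}O_*(1).
\end{equation}
By Lemma \ref{ls}(a), $\sqrt n|\hat\mu_t-\hat\mu_s|=(1+|u|)^kO_*(1)$. Hence
\begin{equation}\label{diff}
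\sqrt n(\hat\mu-\hat\mu_s)=(1+|u|)^{-2}O_*(1).
\end{equation}

The function
\[
\Psi_t(\theta,\theta')=\nabla\mu_s(\theta)^\top M_s^{-1}(\xi^*_{t,\theta'},\theta)\nabla\mu_s(\theta)-V_s(\theta)
\]
is smooth and nonnegative on $\Theta'\times\Theta'$. It vanishes at $\theta'=\theta\in\Theta$ if $t=s$ or $\vartheta=0$, and so does its gradient. Thus $\Psi_t\le C(|\theta-\theta'|^2+\vartheta^2\ind\{t\ne s\})$ on $\Theta\times\Theta$. By \eqref{pilot}, $\Psi_{\tilde s}(\theta,\tilde\theta)=O_*(n^{-2/(3k)})$.

Given the first stage, the design is fixed. The first-stage part of $\sqrt nL_n$ is $O_*(\sqrt{n_1/n})$, and the remaining part is centred. The final allocation contains all but $O(n_1+n_2)$ observations. Therefore
\[
n\E(L_n^2\mid\text{first stage})\le V_s(\theta)+C\Psi_{\tilde s}(\theta,\tilde\theta)+Cn_2/n+O_*(n^{-1/3}),
\]
where $n_2/n\le(1+|u|)^{-2}O_*(1)+1/n$. We combine this with \eqref{diff}, Lemma \ref{ls}(c) and the Cauchy--Schwarz inequality. Uniformly in $\theta\in\Theta_n$, the result is
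\begin{equation}\label{outer}
\E_{s,\theta}\Big[\big(n(\hat\mu-\mu_s(\theta))^2-V_s(\theta)\big)\ind_F\Big]\le\frac{C\,\PP_{s,\theta}(F)^{1/2}}{(1+|u|)^2}+o(h_n).
\end{equation}
Outside $\Theta_n$ the left side is bounded, by \eqref{diff} and Lemma \ref{ls}(a), and the prior mass is $o(h_n)$. For $|u|<U$ we have $\PP_{s,\theta}(F)\to0$. Hence Step 2a contributes at most $C/U+o(1)$ to $(nR_n-A)/h_n$.

\emph{Step 2b.} Here the constants may depend on $U$, $a$ and the $\mathcal D_j$. The first batch of this step makes $\xi_n$ regular, so that
\begin{equation}\label{ui}
\sqrt n|\hat\mu-\mu_s(\theta)|\,\ind_{F^c}=(1+|u|)^kO_*(1).
\end{equation}
By \eqref{pilot}, $\PP_{s,\theta}(F^c)$ tends to $0$ for $|u|>U$, and it decreases faster than every power of $|u|$, uniformly in $n$. By dominated convergence it is enough to find the limit of the risk for a fixed interior point $(\omega,u)$ of $Q\times\mathbb U$ with $|u|<U$. Put $u'=(1+a)^{-1/(2k)}u$, so that $\sqrt{n'}\vartheta^k\to u'^k$.

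Put $z=\sqrt{n'}(\theta-\theta^\circ)$. By \eqref{lin}, applied to the first batch, the conditional law of $z$ given the first stage converges weakly, in probability, to $\mathcal N(-u'^kb_s,(aM_*)^{-1})$. With probability tending to one, $\theta^\circ$ is an interior point. By the normal equations and (A2), $\eta_1(\cdot,\theta^\circ)$ then interpolates the $d$ means of this batch. Now apply \eqref{taylor} with $n'$, $\theta^\circ$ and $u'$ in place of $n$, $\theta_0$ and $u$. Given $z$ and $j$, the law of $(Z_1,\dots,Z_N)$ converges in total variation to that in \eqref{local} at $(\omega,u')$, uniformly for bounded $z$. The limit law is continuous in $z$ with respect to total variation.

Consider the residual sum of squares of model $t$ at the parameter $\theta^\circ+y/\sqrt{n'}$. Up to a term that depends on neither $t$ nor $y$, it equals
\[
\sum_{i=1}^N\Big(Z_i-\frac{f(x_i)^\top y+u'^kg_t(x_i)}{\sqrt N}\Big)^2+a\,(y+u'^kb_t)^\top M_*(y+u'^kb_t)+o_P(1),
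\]
uniformly for bounded $y$. The second term comes from the first batch, because $g_t=f^\top b_t$ on the support of $\xi^*$. The first stage contributes only $o_P(1)$, because $n_1=o(n)$.

Up to a constant, the displayed quadratic function is $-2$ times the logarithm of prior density times likelihood in the local problem, given $S=t$. Its Hessian is at least $2aM_*$ and does not depend on $t$. By Lemma \ref{ls}(a), $\sqrt{n'}(\hat\theta_t-\theta^\circ)=O_P(1)$. Consequently
\[
\sqrt{n'}\big(\hat\mu_t-\mu_1(\theta^\circ)\big)=\bar\nu_t+o_P(1),\qquad w_t=q_t+o_P(1).
\]
Thus $\sqrt{n'}(\hat\mu-\mu_s(\theta))$ equals, up to $o_P(1)$, the error $\sum_tq_t\bar\nu_t-\nu$ of the Bayes estimate in the local problem. Its square is uniformly integrable by \eqref{ui}.

Each function $\rho_{\mathcal D}$ is continuous. Indeed, the density of the data is pointwise continuous in $(\omega,u)$, the integrand $\Phi$ is continuous and locally bounded, and Scheff\'e's lemma applies. So the index $j$ minimizes $\rho_{\mathcal D_j}(\omega,u')$ with probability tending to one. Its law is asymptotically the same for all $s$, because the divergences between the first-stage laws are $O(n_1/n)$. We conclude that
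\[
\sum_sp_s\,n\E_{s,\theta}\big[(\hat\mu-\mu_s(\theta))^2\ind_{F^c}\big]\longrightarrow(1+a)\min_j\rho_{\mathcal D_j}(\omega,u').
\]

\emph{Choice of the constants.} The space of continuous functions on $Q\times[-U,U]$ is separable. Hence $W_a$ is the infimum of countably many $\rho_{\mathcal D}$ on this set. By monotone convergence we can choose $\mathcal D_1,\dots,\mathcal D_J$ such that
\[
\int_Q\int_{-U}^U\Big(\min_j\rho_{\mathcal D_j}-W_a\Big)du\,\pi_0\,d\omega\le a .
\]
Let $B_U$ be the integral defining $B$, restricted to $|u|\le U$. It is finite by Proposition \ref{prop}(a). Using $W_a\le W$ and substituting $u'$ for $u$, we obtain
\[
\limsup_{n\to\infty}\frac{nR_n-A}{h_n}\le(1+a)^2(B_U+a)+CaU+\frac CU,
\]
with $C$ independent of $a$ and $U$. The right side is finite, so that $B<\infty$ by \eqref{lower}. Letting $a\to0$ and then $U\to\infty$, and passing to a diagonal sequence of designs, proves \eqref{expansion} and its attainment. The criterion for $B>0$ follows from Proposition \ref{prop}(b) and the continuity of the $\beta_s^*$. \qed

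\paragraph{6.6 Proof of Theorem \ref{compare}.}
By continuity the $\beta_s^*$ are pairwise distinct at an interior point $\omega_0$ of $Q$, and $B>0$ by Theorem \ref{main}. The weights of AIC selection also satisfy \eqref{weight}, and \eqref{ui} holds for all weights. Hence the upper limit in \eqref{sel} is finite.

\emph{Selection rules.} Consider designs and selection rules with $nR_n-A\le Kh_n$ for some constant $K$. We construct estimates for the same designs that lower $\mathcal E^{(n)}$ by at least $ch_n$. Since \eqref{lower} applies to these new estimates, this and \eqref{cut} prove the strict inequality in \eqref{sel}.

Let $s$ be the index for which $\beta_s^*(\omega_0)$ is largest. Choose a neighbourhood $\mathcal O$ of $\omega_0$ and a ball $\mathcal B$ of $\lambda_0$-regular designs around $\xi^*_{s,(\omega_0,0)}$ such that $\beta_s(\xi)-\beta_t(\xi)\ge c_0>0$ for all $t\ne s$, $\omega\in\mathcal O$ and $\xi\in\mathcal B$. Shrink $\mathcal O$ so that its closure is interior to $Q$ and the designs $\xi^*_{s,(\omega,0)}$, $\omega\in\mathcal O$, lie in the ball of half the radius. Fix a smooth density $\varphi$ with support in $\mathcal O\times[1,2]$ and put
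\[
\varphi_n(\omega,\vartheta)=\frac1{Uh_n}\,\varphi\Big(\omega,\frac\vartheta{Uh_n}\Big).
\]
Let $\PP_t$ be the joint law of $\theta\sim\varphi_n$ and the data under model $t$.

There is a $c_1>0$, independent of $U$, such that $c_1Uh_n\varphi_n\le\pi_{t,n}/2$ for all $t$ and all large $n$. We apply Lemma \ref{vt}(a) to $\pi_{s,n}-c_1Uh_n\varphi_n$ and to $\pi_{t,n}$, $t\ne s$, all of which have $\mathcal I=O(n^{1/3})$. With \eqref{cut} this gives $\mathcal E_s(\varphi_n)\le K/(c_1U)+o(1)$. Moreover $\mathcal I(\varphi_n)=O(h_n^{-2})=o(n)$. For large $U$ and $n$, Lemma \ref{vt}(b) therefore yields $\PP_s(\xi_n\in\mathcal B)\ge3/4$.

On $\{\xi_n\in\mathcal B\}$, and outside an event of probability $o(1)$, all $\hat\theta_t$ are interior points. Then Lemma \ref{ls} gives
\[
\sqrt n|\hat\mu_s-\mu_s(\theta)|\le C\sqrt n\,\Gamma_n,\qquad\sqrt n(\hat\mu_t-\mu_s(\theta))\le-c_0U^k+C\sqrt n\,\Gamma_n+o(1)\quad(t\ne s).
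\]
Under $\PP_s$, the second moments of $\sqrt n\,\Gamma_n$ and $\sqrt n(\hat\mu-\mu_s(\theta))$ are bounded independently of $U\ge1$ for large $n$. By Markov's inequality we can fix $U$ so large that the event
\[
\Omega=\Big\{\xi_n\in\mathcal B,\quad\hat\mu=\hat\mu_s\ge\max_{t\ne s}\hat\mu_t+n^{-1/2},\quad\max_t|\hat\vartheta_t|\le3Uh_n\Big\}
\]
has $\PP_s(\Omega)\ge1/2$ for all large $n$. This event depends only on the data. For $t\neq s$, \eqref{contact} and the data processing inequality give
\[
CU^{2k}\ge\KL(\PP_s,\PP_t)\ge\PP_s(\Omega)\log\frac1{\PP_t(\Omega)}-\log2,
\]
and thus $\PP_t(\Omega)\ge c$.

Now let $\PP$ and $\E$ refer to the measure with prior densities $\pi_{t,n}$, and write $\mu=\mu_S(\theta)$. We have shown that $\PP(\Omega,S\ne s)\ge ch_n$. On $\Omega$, Lemma \ref{ls}(a) gives $|\vartheta|\le3Uh_n+C\Gamma_n$, so that $\PP(\Omega)\le Ch_n$.

For data in $\Omega$, the field $y=n^{-1}M_t^{-1}(\xi_n,\theta)\nabla\mu_t(\theta)$ and its derivatives are $O(1/n)$. If $L$ is the likelihood of model $t$, then $\int\dv(y\pi_{t,n}L)\,d\theta=0$ and $y^\top\nabla\log L=L_n$. As $\int|\nabla\pi_{t,n}|=O(1)$, we obtain $\E(L_n\ind_\Omega)=O(1/n)$. By Lemma \ref{ls}(c), $\E((\hat\mu_S-\mu)\ind_\Omega)=O(1/n)$ as well. Therefore, for large $n$,
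\[
\E\big((\hat\mu-\mu)\ind_\Omega\big)=\E\big((\hat\mu_s-\hat\mu_S)\ind_\Omega\big)+O(1/n)\ge c\,h_nn^{-1/2}.
\]
Replacing $\hat\mu$ by $\hat\mu-\tau n^{-1/2}\ind_\Omega$ thus lowers $\mathcal E^{(n)}$ by at least $(2c\tau-C\tau^2)h_n$. A small $\tau>0$ completes the proof of \eqref{sel}.

\emph{Fixed weights.} If \eqref{fix} fails, there is a subsequence of designs and weights along which $nR_n\to A$ and the weights converge to some $w$. By \eqref{cut} and Lemma \ref{vt}(a), $\mathcal E_s(\pi_{s,n})\to0$ for every $s$. By Lemma \ref{vt}(b), $\operatorname{dist}(\xi_n,\xi^*_{S,\theta})\to0$ in probability. Choose $s$ with $\beta_s^*(\omega_0)\ne\sum_tw_t\beta_t^*(\omega_0)$. Let $\omega$ be close to $\omega_0$, and let $\vartheta\in[\epsilon,2\epsilon]$ for a small fixed $\epsilon>0$. Since $k\geq2$, Lemma \ref{ls}(a) shows that all $\hat\theta_t$ are interior with probability tending to one. Then \eqref{bias} gives
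\[
\hat\mu-\mu_s(\theta)=\vartheta^k\Big(\sum_tw_t\beta_t^*(\omega)-\beta_s^*(\omega)+O(\epsilon)\Big)+o_P(1).
\]
So the risk stays bounded away from zero, which is a contradiction. \qed

\paragraph{6.7 Proof of Theorem \ref{dose}.}
Primes denote derivatives in $x$. For the first three models $H'>0$, and $\partial_\kappa\log H'$ equals, up to a term free of $x$,
\[
-\frac x{1+\kappa x},\qquad-\frac{2x}{1+\kappa x},\qquad-x,
\]
respectively. These functions have a negative derivative in $x$. Since $\partial_\kappa H$ vanishes at $0$ and $1$, it is positive on $(0,1)$ and has a unique nondegenerate maximum, at a point $x^*$ that is smooth in $\kappa$. The same is evident for the quadratic model. In each model $H(1/2)$ ranges over $(0,1)$, so that $\kappa\mapsto\vartheta$ is a diffeomorphism onto $(-2,2)$. Moreover $H^*=H(x^*)\in(0,1)$.

The equation $H=\alpha$ has exactly one root in $(0,1)$, and this root is simple. Hence the target is a smooth function of $\vartheta$ alone, with nonzero derivative. The design $\{0,x^*,1;\ \frac{1-H^*}2,\frac12,\frac{H^*}2\}$ has
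\[
v^\top f_s(x,\theta)=\pm V_s^{1/2}\Big(2\,\frac{\partial_\kappa H(x)}{\partial_\kappa H(x^*)}-1\Big),
\]
as one checks by computing $M_sv$ (compare Dette et al., 2010). This proves (A1). Assumption (A2) holds because $\omega_2>0$ and $\partial_\kappa H>0$ on $(0,1)$.

Let $F(y)$ be proportional to $y-a_2y^2+a_3y^3+O(y^4)$ with $a_2\ne0$. Then $F(\kappa x)/F(\kappa)=x+a_2\kappa x(1-x)+O(\kappa^2)$ and $\vartheta=a_2\kappa+O(\kappa^2)$. The coefficient of $\vartheta^2$ is a cubic polynomial in $x$ with leading coefficient $a_3/a_2^2$, and it vanishes at $0$, $1/2$ and $1$. This gives \eqref{shape}, which is trivial for the quadratic model. Hence \eqref{contact} holds with $k=2$ and
\begin{equation}\label{ex}
\begin{aligned}
f(x)&=\big(1,\ x,\ \omega_2x(1-x)\big)^\top,&g_s(x)&=\omega_2(\gamma_s-\gamma_1)\,x(1-x)(\tfrac12-x),\\
\ell&=\big(0,\ 0,\ -\alpha(1-\alpha)\big)^\top,&m_s&=-(\gamma_s-\gamma_1)\,\alpha(1-\alpha)(\tfrac12-\alpha).
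\end{aligned}
\end{equation}
The $g_s$ vanish on the support $\{0,\frac12,1\}$ of $\xi^*$. So $b_s=0$, and the numbers $\beta_s^*=m_s$ are pairwise distinct.

For \eqref{sep} take $G=\{0,\frac14,\frac12,1\}$, and denote the left side by $D$. The responses at $0$, $\frac12$ and $1$ are the same function of $\theta$ in all models. Hence $|\theta-\theta'|\le CD$, and consequently $|H_s(\frac14,\vartheta)-H_t(\frac14,\vartheta)|\le CD$. By \eqref{shape} this difference is at least $c\vartheta^2$ for small $|\vartheta|$. By compactness it remains to show that it does not vanish for $\vartheta\ne0$.

If it did, $H_s-H_t$ would have four zeros. This is impossible if one model is quadratic, because the third derivative of the difference then has no zero. For two of the other models, Rolle's theorem would give three zeros of $\log(H_s'/H_t')$, and hence two points with $H_s'/H_s''=H_t'/H_t''$. But $-H'/H''$ is affine in $x$, with slope $1$, $\frac12$ and $0$ in the three models. This proves (A3).

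Finally, replace $z_3$ by $\omega_2z_3$ in the local problem \eqref{ex}. This shows that $W-V=\omega_2^{-2}D_0(\omega_2^{1/2}u)$ for a function $D_0$ that depends only on $\alpha$ and the pairs $(p_s,\gamma_s)$. Integration over $u$ gives the formula for $B$, where $B_0=\int_{\mathbb U}D_0$. Here the range $\mathbb U$ is regarded as given; since $D_0$ is even, the two-sided range doubles the value for the one-sided range. For $r=2$ the problem depends on $\gamma_1$, $\gamma_2$ and $u$ only through $(\gamma_2-\gamma_1)u^2$. The sign of this number is irrelevant, as one sees by changing the signs of $z$, $\nu$ and the $Z_i$. A change of variables in $u$ gives the factor $|\gamma_1-\gamma_2|^{-1/2}$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. \emph{Econometrica} 93, 1003--1029.
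\item Ai, M., Dette, H., Liu, Z. and Yu, J. (2023). A reinforced learning approach to optimal design under model uncertainty. arXiv:2303.15887.
\item Alhorn, K., Dette, H. and Schorning, K. (2019). Optimal designs for model averaging in non-nested models. arXiv:1904.01228.
\item Alhorn, K., Schorning, K. and Dette, H. (2019). Optimal designs for frequentist model averaging. \emph{Biometrika} 106, 665--682.
\item Biswas, A. and Chaudhuri, P. (2002). An efficient design for model discrimination and parameter estimation in linear models. \emph{Biometrika} 89, 709--718.
\item Bornkamp, B., Bretz, F., Dette, H. and Pinheiro, J. (2011). Response-adaptive dose-finding under model uncertainty. \emph{Ann.\ Appl.\ Stat.} 5, 1611--1631.
\item Buckland, S.~T., Burnham, K.~P. and Augustin, N.~H. (1997). Model selection: an integral part of inference. \emph{Biometrics} 53, 603--618.
\item Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. \emph{Proc.\ Fourth Berkeley Symp.} 1, 79--91.
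\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
\item Dette, H., Bornkamp, B. and Bretz, F. (2013). On the efficiency of two-stage response-adaptive designs. \emph{Stat.\ Med.} 32, 1646--1660.
\item Dette, H., Kiss, C., Bevanda, M. and Bretz, F. (2010). Optimal designs for the Emax, log-linear and exponential models. \emph{Biometrika} 97, 513--518.
\item Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hirano, K. and Porter, J.~R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
\item Hjort, N.~L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J.\ Amer.\ Statist.\ Assoc.} 98, 879--899.
\item Hodges, J.~L. and Lehmann, E.~L. (1970). Deficiency. \emph{Ann.\ Math.\ Statist.} 41, 783--801.
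\item Lai, T.~L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann.\ Statist.} 15, 1091--1114.
\item Li, X. and Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.
\item May, C. and Tommasi, C. (2014). Model selection and parameter estimation in non-linear nested models: a sequential generalized DKL-optimum design. \emph{Statist.\ Sinica} 24, 63--82.
\item Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. \emph{J.\ Econometrics} 229, 246--262.
\item Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM, Philadelphia.
\item Schorning, K., Bornkamp, B., Bretz, F. and Dette, H. (2016). Model selection versus model averaging in dose finding studies. \emph{Stat.\ Med.} 35, 4021--4040.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
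\item Vuong, Q.~H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57, 307--333.
\end{list}}

\medskip
\noindent\textbf{Correction to the statement of Theorem \ref{dose}.} As Section 6.7 shows, $B_0$ and the factor for two models also depend on whether $\min I=0$ or $\min I<0$. They are twice as large in the second case. The words ``depends only on'' in the theorem, and the comparison that follows it, hold within each of these two cases.

\end{document}
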